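# A Short Proof of Tropical Spectral Separability via Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Allamigeon, Boïté, Gaubert and Molfessis showed that the spectral radius of a Shapley operator decides whether labeled points are tropically separable, gives the optimal margin, and can be computed in pseudo-polynomial time. We give a short, self-contained proof. The geometric assertions all come from one observation about second-largest values. The spectral and algorithmic assertions come from one iteration, together with the fact that rounding commutes with minima and maxima. No fixed-point theorem, nonlinear Perron–Frobenius theorem or result on games is used. The proof covers any number of classes and allows coordinates equal to $-\infty$. The soft-margin assertion is false if read literally, as we show by example. We prove it in the sense that the original argument supports, and add the matching lower bound.

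## 1 Introduction

A tropical hyperplane cuts $d$-dimensional space into $d$ sectors. A tropical support vector machine (SVM) places such a hyperplane and gives each sector a class label, keeping every data point as far as possible from the sectors of other classes.

**Motivation: An Elementary Proof.** There are exponentially many labelings of the sectors. The main theorem of Allamigeon, Boïté, Gaubert and Molfessis [3] replaces the search over labelings by one eigenproblem. Their operator is a finite expression in minima, maxima and translations. We show that this form alone gives everything the theorem requires.

**Previous Work on Tropical SVMs.** The model is due to Gärtner and Jaggi [8] and was developed by Tang, Wang and Yoshida [16]. The only earlier proof of the spectral criterion that we know is that of [3]. It uses Nussbaum's Collatz–Wielandt theorem [14], takes a finite eigenvector for granted, and imports a complexity bound from [4]. It treats overlapping classes by a separate argument with witness points, of the kind developed for tropical regression by Akian, Gaubert, Qi and Saadi [2]. We keep three constructions from [3]: the operators, the labeling by the dominant class, and the idea of moving points onto the hyperplane.

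**From Value Iteration to Eigenvectors.** The link between tropical convexity and mean-payoff games is developed in [1]. The spectral facts we need are known: [2, Theorem 1] derives them from theorems of Nussbaum [14] and Kohlberg [11]. We obtain them instead from Halpern's iteration [10], reproducing the short estimate of Sabach and Shtern [15]. This iteration was applied to average-reward decision processes by Lee and Ryu [12], and to deterministic mean-payoff games by Loff and Skomra [13]. Recovering a rational value from an approximation follows Zwick and Paterson [17]. Our truncation of the operator is the classical Perron–Frobenius device of adding a small positive term, and shifted rounding is folklore for difference constraints.

**Contributions.**

1. We derive separability, the margin and the minimal perturbation from a single two-sentence lemma.
2. We prove the spectral and complexity assertions from first principles, using the same iteration for both.
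3. We make the soft-margin assertion precise, prove that the perturbation is minimal, and extend it to any number of classes.

Section 2 fixes notation and Section 3 states the theorem. Section 4 gives the algorithm, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Tropical Geometry Preliminaries

**The Max-Plus Setting.** Let $\mathbb T=\mathbb R\cup\{-\infty\}$ and $d\ge2$. A *point* is a vector of $\mathbb T^d$ with at least one finite coordinate. Inequalities, maxima and addition of scalars act coordinatewise, and $e_i$ is the $i$-th unit vector of $\mathbb R^d$.

The data are $K\ge2$ nonempty finite sets of points $X^1,\dots,X^K$, with $n$ points in all. We fix $W>0$ bounding the difference between any two finite coordinates of a data point. The data are *real* if they lie in $\mathbb R^d$. They are *integer* if their finite coordinates are integers, in which case we take $W$ to be an integer.

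**Hilbert Seminorm and Tropical Distance.** Put $\|y\|_H=\max_i y_i-\min_i y_i$. If two points $x,x'$ have the same set of finite coordinates, $d_H(x,x')$ is the seminorm of $x-x'$ on that set. Otherwise it is $+\infty$.

**Tropical Hyperplanes and Sectors.** For an apex $a\in\mathbb R^d$, the sector $S_i(a)$ consists of the points $x$ for which $\max_j(x_j-a_j)$ is attained at $i$. The hyperplane $\mathcal H_a$ consists of the points lying in at least two sectors. Define the *lead* of coordinate $i$ by

$$\ell_i(y)=y_i-\max_{j\ne i}y_j\in[-\infty,+\infty].\tag{1}$$

Then $x\in S_i(a)$ means $\ell_i(x-a)\ge0$, and $x\in S_i(a)\setminus\mathcal H_a$ means $\ell_i(x-a)>0$.

Moving $x$ by a distance $r$ changes each finite lead by at most $r$ and preserves the infinite ones. Adding $r$ to $x_i$ adds $r$ to the $i$-th lead. Hence

$$d_H(x,S_i(a))=\max\bigl(0,-\ell_i(x-a)\bigr).\tag{2}$$

**Separation and Margin.** A *classifier* is an apex $a$ with a labeling $\sigma:\{1,\dots,d\}\to\{1,\dots,K\}$. Sector $i$ is *foreign* to $x\in X^k$ if $\sigma(i)\ne k$.

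The classifier *separates* the data if no data point lies in a foreign sector. Its *margin* is the least distance from a data point to a foreign sector, so separation means positive margin. It *weakly separates* the data if every data point lying in a foreign sector is on $\mathcal H_a$.

We use real apices and the sign convention of the proofs in [3]. Allowing coefficients $-a_i=-\infty$ gains nothing for separation, since a margin of at least $\gamma$ survives when they are replaced by sufficiently negative reals.

**Tropical Convexity.** The *hull* $V^k$ of $X^k$ is the set of vectors $\max_{x\in X^k}(t_x+x)$ with $t_x\in\mathbb T$ [5, 7]. The data *overlap* if two of the hulls contain a common ball $\{b+y:\|y\|_H\le r\}$ with $b\in\mathbb R^d$ and $r>0$.

## 3 Spectral Framework for Tropical SVMs

**Shapley Operators in Min-Max Form.** Call $F:\mathbb T^d\to\mathbb T^d$ a *min-max map* (compare [9]) if each coordinate $F(a)_i$ is either identically $-\infty$ or built by finitely many minima and maxima from terms $c+a_j$ with $c\in\mathbb R$. Such a map is continuous, monotone, and commutes with adding scalars. If it preserves $\mathbb R^d$, it is nonexpansive for $\|\cdot\|_H$: apply it to $b+\min(a-b)\le a\le b+\max(a-b)$.

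An *eigenvector* with eigenvalue $\lambda\in\mathbb T$ is a point $u$ with $F(u)=\lambda+u$. The *spectral radius* $\rho(F)$ is the supremum of the eigenvalues. We use two elementary rules.

*Comparison.* For a point $u$ and $a\in\mathbb R^d$,

$$F(u)\ge\mu+u\ \text{ and }\ F(a)\le\lambda+a\quad\Longrightarrow\quad\mu\le\lambda.\tag{3}$$

Indeed, add a scalar to $u$ so that $u\le a$ with equality at some $i$. Then $\mu+u_i\le F(u)_i\le F(a)_i\le\lambda+a_i$.

*Rounding.* A nondecreasing $\phi:\mathbb T\to\mathbb T$ commutes with minima and maxima. So if $\phi(-\infty)=-\infty$ and, at a given $a$, every term of $F$ satisfies $\phi(c+a_j)=c+\phi(a_j)$, then

$$F(\phi(a))=\phi(F(a)).\tag{4}$$

**The Classification Operators.** The class operators of [3] and their diagonal-free variants are

$$T^k(a)_i=\max_{x\in X^k}\min_{j}\,(x_i-x_j+a_j),\qquad D^k(a)_i=\max_{x\in X^k}\min_{j\ne i}\,(x_i-x_j+a_j).\tag{5}$$

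Here $x$ ranges over points with $x_i$ finite and $j$ over indices with $x_j$ finite, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

Taking the second-largest value in each coordinate gives

$$T=\max_{k<l}\min(T^k,T^l),\qquad D=\max_{k<l}\min(D^k,D^l).$$

The term $j=i$ in (5) is $a_i$, so

$$T^k(a)=\min(a,D^k(a)),\qquad T(a)=\min(a,D(a)).\tag{6}$$

The vector $T^k(a)$ is the largest element of $V^k$ below $a$, obtained by taking each $t_x$ as large as possible. Thus $a\in V^k$ if and only if $D^k(a)\ge a$.

Both $T$ and $D$ are min-max maps with constants in $[-W,W]$, with one exception. If two classes each contain a point whose only finite coordinate is $i$, then $D(\cdot)_i\equiv+\infty$, and we set $\rho(D)=+\infty$.

**Main Theorem: Spectral Separability.** The following is Theorem 1 of [3], with part (3) made precise.

**Theorem 1** (Spectral Separability Criterion)**.** *For data $X^1,\dots,X^K\subset\mathbb T^d$, the following hold.*

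*(1) Separability: A separating classifier exists exactly when $\rho(T)<0$.*

*(2) Margin: In that case the largest margin is $-\rho(T)$. When $\rho(T)=-\infty$, this means that arbitrarily large margins occur.*

*(3) Soft margin: For real $r\ge0$, the data can be made weakly separable by moving each point at most $r$ exactly when $r\ge\rho(D)$. If the data overlap, then $\rho(D)>0$, so $\rho(D)$ is the minimal perturbation.*

*Parts (1) and (2) also hold with $D$ in place of $T$.*

*Moreover, for integer data, value iteration on a mean-payoff game yields $\rho(T)$ and an associated eigenvector exactly, in $O(nd^4W)$ arithmetic operations. It also yields an optimal classifier when $-\infty<\rho(T)<0$. The same holds for $D$ when $\rho(D)<+\infty$.*

*For real data, the eigenvector is real and is an optimal apex in the separable case. Furthermore, $O(nd\lceil W/\varepsilon\rceil)$ operations give $a\in\mathbb R^d$ with $\|T(a)-\rho(T)-a\|_\infty\le\varepsilon$.*

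*Proof Sketch.* The inequality $D(a)\le\lambda+a$ says that the sectors can be labeled so that no data point has a lead above $\lambda$ in a foreign sector. For $\lambda<0$, this is a margin of at least $-\lambda$. For $\lambda\ge0$, it says that every misclassified point is within $\lambda$ of the hyperplane.

It remains to see that the least feasible $\lambda$ is the spectral radius. We truncate the operator from below, so that its image is bounded in the Hilbert seminorm. Halpern's iteration then gives an eigenvector of the truncation. Rounding its low coordinates down to $-\infty$ gives an eigenvector of the original operator. For integer data, rounding to a grid makes a single iterate exact. Appendix A gives the details.

**Benefits of This Proof.** The three geometric lemmas of [3] become one equivalence, read at different values of $\lambda$. This equivalence needs only an inequality, so the witness points and their case analysis disappear. The external spectral and complexity theorems are replaced by one induction and two uses of rule (4).

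**Limitations.** Part (3) in [3] speaks of $\rho(T)$ and of separability, without qualification. That literal statement is false for two reasons.

First, (6) gives $\rho(T)\le0$ for all data. Positivity requires the diagonal-free operator, which the appendix of [3] also adopts for this part.

Second, separability must be weak. Take $d=3$, $L>1$ and

$$X^1=X^2=\{e_1,e_2,e_3,-Le_1,-Le_2,-Le_3\}.$$

Then $D(0)=(1,1,1)$, so $\rho(D)=1$ by comparison. Suppose that moves of size at most $r$ make the data separable with apex $a$. Some class owns exactly one sector, say $i$. Its moved copy of $-Le_i$ has positive $i$-th lead, and the other class's moved copy of $e_i$ has negative $i$-th lead. Before the moves,

$$\ell_i(e_i-a)-\ell_i(-Le_i-a)=L+1.$$

Hence $r>(L+1)/2$, and no function of $\rho(D)$ bounds the cost of strict separation from above.

After any smaller perturbation of this example, Theorem 1 gives a real fixed point of the new operator $T$, which lies in both hulls. So the disjointness of hulls stated in [3, Lemma 4] also fails. The argument given there ends with a perturbed diagonal-free operator that fixes $a$, which yields weak separability. That is the conclusion we prove, together with its optimality.

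## 4 Algorithm and Complexity

**Evaluating the Operators.** For $a\in\mathbb R^d$, formula (5) reads

$$D^k(a)_i-a_i=\max_{x\in X^k}\ell_i(x-a).\tag{7}$$

The two largest entries of $x-a$ give all $d$ leads in $O(d)$ operations. So $D(a)$ and $T(a)$ cost $O(nd)$ operations.

**The Truncated Game.** Given a min-max map $F$ with constants in $[-W,W]$, put

$$G(a)=\max\bigl(F(a),\ \max_j a_j-2dW\bigr),\qquad R=(2d+1)W.\tag{8}$$

For real $a$, every entry of $G(a)-\max_j a_j$ lies in $[-2dW,W]$. Thus $G$ preserves $\mathbb R^d$ and $\|G(a)\|_H\le R$.

The map $G$ is the Shapley operator of a mean-payoff game. At state $i$, two players resolve the maxima and minima of $G(a)_i$. On reaching a term $c+a_j$, the maximizer receives $c$ and play moves to $j$.

**The Complete Algorithm.** Algorithm 1 runs Halpern's form of value iteration on this game and then rounds twice.

**Algorithm 1** Exact Tropical SVM

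**Input:** Integer data and a min-max map $F\in\{T,D\}$, with $G$ and $R$ as in (8).

1. Set $b\leftarrow0$. For $t=1,\dots,8d^2R$, set $b\leftarrow\frac{t}{t+2}G(b)$.
2. Find the fraction $\lambda=p/q$ with $1\le q\le d$ lying between the least and greatest entries of $G(b)-b$.
3. Add a scalar to $b$ so that every $qb_j$ is at distance at least $1/(2d)$ from $\mathbb Z$. Set $a\leftarrow\lfloor qb\rfloor/q$, then $a\leftarrow a-\max_j a_j$.
4. If $\lambda<-W$, replace the negative entries of $a$ by $-\infty$ to get $u$. **Return** $\rho(F)=-\infty$ and $u$.
5. Otherwise, choose $\theta\in(-2dW,0)$ at distance more than $W$ from every $a_j$. Replace the entries of $a$ below $\theta$ by $-\infty$ to get $u$. **Return** $\rho(F)=\lambda$, the eigenvector $u$, the apex $a$, and labels $\sigma(i)\in\arg\max_kD^k(a)_i$.

## 5 Discussion and Future Work

The algorithm was chosen for its short analysis and its linear dependence on $n$. Strongly polynomial algorithms for mean-payoff games have recently been announced; see Comin [6] and the work of OpenAI that he refines. They are much more involved, and Theorem 1 does not need them. The example in Section 3 shows that the distance from overlapping data to strictly separable data differs from $\rho(D)$. We do not address the complexity of computing that distance.

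## A Proof of Theorem 1 (Spectral Separability)

The first lemma translates the operator inequality into geometry.

**Lemma 2.** *Let $a\in\mathbb R^d$ and $\lambda\in\mathbb R$. Then $D(a)\le\lambda+a$ if and only if, for some labeling, $\ell_i(x-a)\le\lambda$ whenever sector $i$ is foreign to the data point $x$. One may take $\sigma(i)\in\arg\max_kD^k(a)_i$.*

*Proof.* For each $i$, the second largest of the $K$ numbers (7) is at most $\lambda$ exactly when all of them, except possibly one, are at most $\lambda$. The label $\sigma(i)$ names the exception, which may be taken to be the largest. □

The next three lemmas concern arbitrary min-max maps.

**Lemma 3.** *Let $G$ be a min-max map preserving $\mathbb R^d$, with $\|G(a)\|_H\le R$ for all real $a$. Then $G$ has a real eigenvector, with eigenvalue $\lambda$ say. The iterates $a^0=0$, $a^t=\frac t{t+2}G(a^{t-1})$ satisfy*

$$\|G(a^t)-a^t\|_H\le\frac{4R}{t+2},$$

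*and $\lambda$ lies between the least and greatest entries of $G(a^t)-a^t$.*

*Proof.* Put $\delta_t=\|a^{t+1}-a^t\|_H$. Then $\delta_0\le R$, and nonexpansiveness gives

$$\delta_t\le\frac t{t+2}\,\delta_{t-1}+\frac{2R}{(t+2)(t+3)}.$$

Since $\frac t{t+1}+\frac1{t+3}\le1$, induction yields $\delta_t\le 2R/(t+2)$. Together with $G(a^t)-a^{t+1}=\frac2{t+3}G(a^t)$, this gives the stated bound.

The vectors $a^t-\max_j a^t_j$ lie in $[-R,0]^d$. Any limit point $a$ has $\|G(a)-a\|_H=0$, so it is an eigenvector. The last assertion follows by applying (3) to $a$ and $a^t$ in both orders. □

**Lemma 4.** *Let $F$ be a min-max map with constants in $[-W,W]$, and let $\mu\in\mathbb R$. The inequality $F(a)\le\mu+a$ has a solution $a\in\mathbb R^d$ if and only if $\mu\ge\rho(F)$. Moreover, $\rho(F)$ is an eigenvalue.*

*Proof.* Necessity follows from (3). For the rest, apply Lemma 3 to the map (8), and normalize the eigenvector so that $\max_j a_j=0$:

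$$\lambda+a=\max(F(a),-2dW).\tag{9}$$

In particular $F(a)\le\lambda+a$, and a coordinate with $a_i=0$ shows that $\lambda\le W$.

*Case $\lambda\ge-W$.* The $d$ intervals $[a_j-W,a_j+W]$ have total length $2dW$, and one is centered at $0$. So they miss some $\theta\in(-2dW,0)$. Let $\phi(z)=z$ for $z>\theta$ and $\phi(z)=-\infty$ otherwise. Then $\phi(c+a_j)=c+\phi(a_j)$ whenever $|c|\le W$.

Apply $\phi$ to (9) and use (4). This gives $\lambda+u=F(u)$ for the point $u=\phi(a)$. By (3), $\rho(F)=\lambda$, and $a$ solves the inequality for every $\mu\ge\lambda$.

*Case $\lambda<-W$.* Let $F_0$ be $F$ with every constant $c$ replaced by $0$. Then $F\le W+F_0$ and $F_0\le W+F$. For $s>0$ we have $F_0(sa)=sF_0(a)$, so

$$F(sa)\le W+sF_0(a)\le W+s(W+\lambda)+sa.$$

Letting $s\to\infty$ shows that every $\mu$ is feasible, so $\rho(F)=-\infty$. The point $u=\lim_{s\to\infty}sa$ satisfies $F(u)\equiv-\infty$, so it is an eigenvector. □

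**Lemma 5.** *If the map $G$ of Lemma 3 has integer constants and $R$ is an integer, then Steps 1–3 of Algorithm 1 compute $\lambda$ and a real eigenvector of $G$ exactly.*

*Proof.* At a real eigenvector $v$, each $i$ has a term with $\lambda+v_i=c+v_j$. Summing around a cycle of the map $i\mapsto j$ shows that $\lambda=p/q$ for integers $p$ and $1\le q\le d$.

By Lemma 3, the entries of $G(b)-b$ span an interval of length less than $1/(2d^2)$ containing $\lambda$. Distinct fractions with denominators at most $d$ differ by at least $1/d^2$. So Step 2 finds $\lambda$.

The $d$ numbers $qb_j$ leave a gap of length at least $1/d$ in $\mathbb R/\mathbb Z$. Moving its midpoint to $0$ gives the shift in Step 3, and does not change $G(b)-b$. Now $qG(b)_i$ differs from $p+qb_i$ by less than $1/(2d)$, so the two have the same floor. With $\phi(z)=\lfloor qz\rfloor/q$, rule (4) gives

$$G(\phi(b))=\phi(G(b))=\lambda+\phi(b).\qquad\square$$

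*Proof of Theorem 1.* In the exceptional case $\rho(D)=+\infty$, no real $\mu$ is feasible, so the equivalence in Lemma 4 holds for $D$ there too.

*Parts (1) and (2).* Let $\gamma>0$. By formula (2) and Lemma 2, an apex $a$ admits a labeling of margin at least $\gamma$ if and only if $D(a)\le-\gamma+a$. By (6), this is equivalent to $T(a)\le-\gamma+a$. By Lemma 4, such an apex exists if and only if $\gamma\le-\rho(T)$, and likewise for $D$.

*Part (3).* By Lemmas 2 and 4, $r\ge\rho(D)$ holds exactly when some classifier keeps all leads in foreign sectors at most $r$.

Given such a classifier, take each data point $x$ with a positive lead in a foreign sector $i$, and subtract that lead from $x_i$. The point moves at most $r$ and lands on $\mathcal H_a$, so the new data are weakly separated. Conversely, suppose a classifier weakly separates the data after moves of size at most $r$. Its leads in foreign sectors are then at most $0$, so they were at most $r$ before the moves.

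Now suppose two hulls contain a ball with center $b$ and radius $s>0$. Both contain $b+se_i$, and $D^k(\cdot)_i$ does not depend on the $i$-th variable. So for these two classes and every $i$,

$$D^k(b)_i=D^k(b+se_i)_i\ge s+b_i.$$

Hence $D(b)\ge s+b$. Comparison (3) and Lemma 4 give $\rho(D)\ge s>0$.

*Integer data.* By Lemma 5, Steps 1–3 of Algorithm 1 solve (9). Steps 4 and 5 are the two cases in the proof of Lemma 4. When $-\infty<\rho(F)<0$, the inequality $F(a)\le\rho(F)+a$ makes the returned classifier optimal, as in parts (1) and (2).

Step 1 makes $O(d^3W)$ evaluations costing $O(nd)$ each, and dominates the running time. By induction, $(t+1)(t+2)a^t$ is an integer vector and $\|a^t\|_\infty\le tR$. So the iterates need only $O(\log(dW))$ bits per entry.

*Real data.* For $F\in\{T,D\}$ we have $F(0)\ge-W$, so by (3) the first case of Lemma 4 applies. If some $u_j$ were $-\infty$, then (5) would give $F(u)_i=-\infty$ for all $i\ne j$. This is impossible at a coordinate with $u_i=0$. Hence the eigenvector $u$ equals the real apex $a$.

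Finally, (5) gives $T^k(a)_i\le W+T^k(a)_j$ for all $i,j,k$ and all real $a$, so $\|T(a)\|_H\le W$. Lemma 3 therefore applies directly to $G=T$ with $R=W$, and its eigenvalue is $\rho(T)$ by (3). After $t=\lceil4W/\varepsilon\rceil$ iterations, each costing $O(nd)$, we have $\|T(a^t)-\rho(T)-a^t\|_\infty\le\varepsilon$. □
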